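# The cost of reaching second order stationary points when the Hessian is only bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative curvature methods for constrained optimization work on merit functions that have a Lipschitz gradient but a discontinuous Hessian. We study the cost of finding, for a general function of this kind, a point where the gradient has norm at most $\varepsilon$ and the Hessian itself has no eigenvalue below $-\gamma$. Let the function be defined on $\mathbb R^n$, with $L$-Lipschitz gradient and initial optimality gap $\Delta$, and let $0<\gamma<L$. We give a randomized algorithm that needs $O\big((1+n^2\gamma\Delta/\varepsilon^2)(1+L/\gamma)^n\big)$ evaluations in expectation and assumes no continuity of the Hessian. The factor $(1+L/\gamma)^n$ is necessary for every randomized algorithm that uses values, gradients and Hessians, and deterministic algorithms admit no finite bound. If the Hessian is $\rho$-Lipschitz, negative curvature steps give a bound whose second order term is $Q=\rho^2\Delta/\gamma^3$. For small $\gamma/L$ and large $Q$, we prove that order $Q^{1-O(\gamma/L)}/\log^4Q$ evaluations are necessary already in dimension $O(\log^2Q)$. Finally, for constrained problems with a weakly convex exact penalty function, the algorithm computes a strict local minimizer of a problem with perturbed objective and unchanged constraints, without linear independence or strict complementarity.

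**AMS subject classification.** 90C30, 90C26, 90C60.

**Keywords:** nonlinear programming, second order necessary optimality conditions, negative curvature direction, generalized Hessian, oracle complexity.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\tag{1}$$

where $F$ is bounded below and has a locally Lipschitz gradient. By Rademacher's theorem, $\nabla^2F$ exists almost everywhere. The set of limits of Hessians along sequences converging to $x$ is denoted by $\partial_B^2F(x)$. Its convex hull is the generalized Hessian [13].

Given $\varepsilon,\gamma>0$, we call $x$ an *$(\varepsilon,\gamma)$-point* if $\nabla^2F(x)$ exists and

$$\|\nabla F(x)\|\le\varepsilon,\qquad\nabla^2F(x)\succeq-\gamma I.\tag{2}$$

As $\varepsilon,\gamma\to0$, every accumulation point $\bar x$ of such points is stationary, and $\partial_B^2F(\bar x)$ contains a positive semidefinite matrix.

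This limiting condition is the one used to obtain second order points of the constrained problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le0.\tag{3}$$

Di Pillo, Liuzzi and Lucidi [9], following Facchinei and Lucidi [10], replace Problem (3) by the minimization of an exact merit function, in their case an augmented Lagrangian $L_a$. A KKT pair at which $\partial_B^2L_a$ contains a positive semidefinite matrix satisfies the second order necessary conditions [9, Proposition 2.6]. Their algorithm reaches such pairs because the jumps of $\nabla^2L_a$ are known explicitly and can be anticipated by estimating the active set. It is natural to ask whether the same condition can be reached without such knowledge, and at what cost.

The complexity bounds for (2) known to us all depend on a modulus of continuity of the Hessian [5, 14, 18]. Suppose that the gradient is $L$-Lipschitz, the Hessian is $\rho$-Lipschitz and the initial gap is $\Delta$. Then gradient and negative curvature steps need $O(L\Delta/\varepsilon^2+Q)$ evaluations [7], where

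$$Q=\rho^2\Delta/\gamma^3 .$$

For Moreau envelopes, a local Lipschitz condition on the Hessian is assumed in [8]. Guan and So [11] and Lei et al. [17] remove the assumption by weakening the goal: they accept a convex combination of Hessians at nearby points. Deterministic lower bounds for that weaker notion are proved in [12].

The first order analogue of our question has a negative answer. For Lipschitz functions, a small subgradient cannot be found in a bounded number of evaluations [20], and even approaching such a point is exponentially hard [16].

We keep condition (2) unchanged and prove the following results. In the first three, the gradient is $L$-Lipschitz and $\gamma<L$.

1. An $(\varepsilon,\gamma)$-point can be found by a randomized algorithm in an expected number of iterations at most
$$17\big(1+8(n+1)^2\gamma\Delta/\varepsilon^2\big)(1+L/\gamma)^n,$$
with two evaluations per iteration (Proposition 4.1).
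2. Every randomized algorithm that uses values, gradients and Hessians needs $\frac12(1+L/\gamma)^n$ evaluations to succeed with probability $1/2$ on all such functions. No number of evaluations suffices for a deterministic algorithm (Propositions 5.1 and 5.2). Hence the randomized complexity is determined up to an absolute constant whenever $\gamma\le\varepsilon^2/(n^2\Delta)$.
3. Suppose that the Hessian is $\rho$-Lipschitz, $\gamma/L$ is small and $Q$ is large. Then order $Q^{1-O(\gamma/L)}/\log^4Q$ evaluations are necessary in dimension $O(\log^2Q)$, for any randomized algorithm and any local oracle (Proposition 6.4).
4. If Problem (3) has a weakly convex exact penalty function (Assumption 2), the algorithm computes a strict local minimizer of a problem with slightly perturbed objective. It does so by solving strongly convex subproblems and differentiating their solutions (Proposition 7.1).

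The closest result to the third one is the lower bound of order $Q$ in [1], which concerns zero-respecting algorithms and uses a dimension of order $Q$. The chain constructions of [4, 21] also need a dimension at least comparable to the bound. Hardness in low dimension is known when the tolerances tend to zero [2, 15]. Our bound holds for every $\varepsilon$, with $L/\gamma$ fixed.

Two of our tools are borrowed. The upper bound measures the set where a function is touched from below by paraboloids, as in Jensen's lemma [6] and the Alexandrov–Bakelman–Pucci estimate [3, 19]. We add a truncation that turns failure of that estimate into descent, and a radial identity that gives the exact base of the exponential. The third result reveals random pieces of a function one at a time, as in [4]. Here the pieces are periodic and are arranged on a tree of scales, which allows coordinates to be reused.

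Section 2 fixes the assumptions and the oracle model. Section 3 analyzes a single random trial point, and Section 4 gives the overall algorithm. Sections 5 and 6 contain the lower bounds. Section 7 returns to Problem (3).

Some notation closes this section. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\|z\|_M^2=\langle z,Mz\rangle$. The symbol $\|b\|_{C^p}$ denotes the largest supremum norm of the derivatives of $b$ of orders $0,\dots,p$. We set $\operatorname{osc}F=\sup F-\inf F$, and denote Lebesgue measure by $\operatorname{vol}$.

## 2 The quadratic majorant and the oracle model

The algorithm uses only an upper bound on the curvature, which may depend on the direction.

**Assumption 1** *The gradient of $F$ is locally Lipschitz, $F(x^0)-\inf F\le\Delta$, and a positive definite matrix $M$ is known such that, for all $z,w$,*

$$F(z)\le F(w)+\langle\nabla F(w),z-w\rangle+\tfrac12\|z-w\|_M^2 .$$

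If the gradient is $L$-Lipschitz, we can take $M=LI$. Define

$$w^+=w-M^{-1}\nabla F(w),\qquad\ell(w)=F(w)-\tfrac12\|\nabla F(w)\|^2_{M^{-1}} .$$

By completing the square, the inequality in Assumption 1 becomes

$$F(z)\le\ell(w)+\tfrac12\|z-w^+\|_M^2,\qquad\text{with equality at }z=w.\tag{4}$$

In particular $F(w^+)\le\ell(w)$. The complexity will be governed by the determinant of

$$B=I+M/\gamma .$$

The *second order oracle* returns $F(x)$, $\nabla F(x)$ and, when it exists, $\nabla^2F(x)$. A *local oracle* is one that gives the same answer at $x$ for any two functions that agree near $x$. It may, for instance, return derivatives of all orders.

An algorithm chooses each query as a measurable function of a random seed and of the previous answers. Its internal computations are not restricted. We count the output as a query, and assume without loss of generality that the queries are distinct.

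## 3 Computation of the trial point

Set

$$R=\frac{\varepsilon}{2\gamma},\qquad a=\frac R{n+1},\qquad h=\frac{\gamma a^2}2=\frac{\varepsilon^2}{8\gamma(n+1)^2}.$$

The *trial point* at $x$ is

$$y=x+r\theta,\tag{5}$$

where $r$ is uniform on $[0,3R]$ and $\theta$ is an independent uniform unit vector. The next proposition is the basic estimate of the paper.

**Proposition 3.1** *Let Assumption 1 hold and let $\ell(x)>F(x)-h$. With probability at least $1/(17\det B)$, the trial point $y$ is an $(\varepsilon,\gamma)$-point or satisfies $\ell(y)\le F(x)-h$.*

**Proof.** By translation, assume $x=0$ and $F(0)=0$. Let $\mathcal G$ be the set of points that satisfy one of the two conclusions.

*(i) Truncation.* Define

$$\tilde F(z)=\inf_w\Big\{\max\{\ell(w),-h\}+\tfrac12\|z-w^+\|_M^2\Big\}.$$

By (4), $\tilde F\ge\max\{F,-h\}$. Taking $w=z$ shows that $\tilde F=F$ on the open set $U=\{z:\ell(z)>-h\}$, which contains $0$. The function $\tilde F-\frac12\|\cdot\|_M^2$ is finite and concave, so $\tilde F$ is continuous. Let

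$$\psi(c)=\max_z\Big\{\langle c,z\rangle-\tfrac12\|z\|^2-\tilde F(z)/\gamma\Big\}.$$

The maximum is attained because $\tilde F\ge-h$. The function $\psi$ is convex, and

$$0\le\psi(c)\le\tfrac12\|c\|^2+\tfrac12a^2.\tag{6}$$

Every maximizer is a subgradient of $\psi$ at $c$. Hence, for almost every $c$, the maximizer is unique and equals $y(c)=\nabla\psi(c)$. From $\tilde F\ge-h$ we also get

$$\|y(c)\|^2\le2\langle c,y(c)\rangle-2\psi(c)+a^2.\tag{7}$$

*(ii) A volume inequality.* Inserting the definition of $\tilde F$ shows that $\psi$ is a supremum of quadratic functions with Hessian $B^{-1}$. Thus $\psi-\frac12\|\cdot\|^2_{B^{-1}}$ is convex, and

$$\langle y(c)-y(\hat c),c-\hat c\rangle\ge\|c-\hat c\|_{B^{-1}}^2 .$$

By the Cauchy–Schwarz inequality, the map $B^{1/2}y(c)\mapsto B^{-1/2}c$ is well defined and nonexpansive. Such a map does not increase outer Lebesgue measure. Therefore, for every Borel set $E$,

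$$\operatorname{vol}\{c:y(c)\in E\}\le\det B\cdot\operatorname{vol}E.\tag{8}$$

*(iii) The maximizers belong to $\mathcal G$.* Let $\|c\|\le R$. By (6) and (7), $\|y(c)-c\|^2\le\|c\|^2+a^2\le4R^2$, and so $\|y(c)\|\le3R$.

If $y(c)\notin U$, then $y(c)\in\mathcal G$. Otherwise $y(c)$ is a local minimizer of $F+\frac\gamma2\|\cdot-c\|^2$. In that case

$$\|\nabla F(y(c))\|=\gamma\|c-y(c)\|\le\varepsilon,$$

and $\nabla^2F(y(c))\succeq-\gamma I$ if this Hessian exists. By (8) and Rademacher's theorem, it exists for almost every $c$. Thus $y(c)\in\mathcal G$ for almost every $c$ with $\|c\|\le R$.

*(iv) The radial estimate.* For almost every unit vector $\theta$, the function $\psi$ is differentiable at $r\theta$ for almost every $r$. At these points, (7) reads

$$\frac{\|y(r\theta)\|^2}{r^2}\le\frac{d}{dr}\,\frac{2\psi(r\theta)-a^2}{r}.$$

Integrating over $[a,R]$ and using (6), we obtain

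$$\int_a^R\frac{\|y(r\theta)\|^2}{r^2}\,dr\le R+a .$$

Now let $c=r\theta$ be random, with $r$ uniform on $[a,R]$ and $\theta$ uniform. Then

$$\mathbb E\,\frac{\|y(c)\|^2}{\|c\|^2}\le\frac{R+a}{R-a}=1+\frac2n .$$

Jensen's inequality for $t\mapsto t^{-(n-1)/2}$ gives

$$\mathbb E\Big(\frac{\|c\|}{\|y(c)\|}\Big)^{n-1}\ge(1+2/n)^{-(n-1)/2}\ge\frac1e .$$

The trial point has density $q(y)=\|y\|^{1-n}/(3R\sigma_n)$ on the ball of radius $3R$, where $\sigma_n$ is the area of the unit sphere. By (8) and point (iii),

$$\int_{\mathcal G}q\ \ge\ \frac1{\det B}\int_{a\le\|c\|\le R}q(y(c))\,dc=\frac1{\det B}\,\frac{R-a}{3R}\,\mathbb E\Big(\frac{\|c\|}{\|y(c)\|}\Big)^{n-1}\ge\frac1{6e\det B}.$$

Since $6e<17$, the proof is complete. ◁

## 4 The overall algorithm SORT

At each iteration the algorithm takes a gradient step either from the current point or from the trial point, provided that the step guarantees a decrease $h$. Second derivatives enter only in the stopping test.

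> **Algorithm SORT (Second Order Random Trial)**
>
> **Data:** $x^0$, $M$, $\varepsilon$, $\gamma$. Set $k=0$.
>
> **Step 1.** If $\ell(x^k)\le F(x^k)-h$, set $x^{k+1}=(x^k)^+$ and go to Step 4.
>
> **Step 2.** Draw a trial point $y$ at $x^k$ by (5). If $y$ satisfies (2), return $y$.
>
> **Step 3.** If $\ell(y)\le F(x^k)-h$, set $x^{k+1}=y^+$. Otherwise set $x^{k+1}=x^k$.
>
> **Step 4.** Set $k=k+1$ and go to Step 1.

We can now state the main convergence result.

**Proposition 4.1** *Under Assumption 1, Algorithm SORT stops with probability one and returns an $(\varepsilon,\gamma)$-point. The expected number of iterations is at most*

$$17\Big(1+\frac{8(n+1)^2\gamma\Delta}{\varepsilon^2}\Big)\det(I+M/\gamma).$$

**Proof.** Call an iteration successful if it stops or moves the iterate. By (4), every move decreases $F$ by at least $h$. So there are at most $1+\Delta/h$ successful iterations.

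By Step 1 and Proposition 3.1, each iteration is successful with conditional probability at least $1/(17\det B)$, whatever the past. The expected wait for each success is therefore at most $17\det B$. ◁

For $M=LI$ the determinant equals $(1+L/\gamma)^n$. In general it is at most $\exp(\operatorname{tr}M/\gamma)$. The proof remains valid if further steps that do not increase $F$, such as linesearches along negative curvature directions, are inserted between iterations.

## 5 Optimality of the algorithm

We show that the determinant in Proposition 4.1 cannot be replaced by a smaller quantity. The hard function oscillates at a very fine scale, and a small Gaussian term hides that scale from the algorithm.

**Proposition 5.1** *Let $M$ be positive definite and let $\gamma,\Delta,\delta>0$. For every randomized algorithm making $N$ queries to the second order oracle, there is $F\in C^\infty$ with*

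$$\operatorname{osc}F\le\Delta,\qquad-(\gamma+\delta)I\preceq\nabla^2F\preceq M,$$

*such that the probability that $\nabla^2F\succeq-\gamma I$ at some query is at most*

$$\frac N{\det(I+M/\gamma)}+\delta .$$

**Proof.** After a rotation, $M=\operatorname{diag}(L_1,\dots,L_n)$. Fix a small $\tau>0$ with $4\tau\le\min\{\delta,\Delta,L_1,\dots,L_n\}$.

*(i) The oscillating term.* Choose smooth $1$-periodic functions $\omega_i$ with

$$-\gamma-2\tau\le\omega_i''\le L_i-2\tau,$$

such that $\omega_i''=-\gamma-2\tau$ outside a subset $S_i$ of $\mathbb R/\mathbb Z$ of measure

$$\pi_i=\frac{\gamma+3\tau}{L_i+\gamma}.$$

This is possible because the only constraint on $\omega_i''$ is that it has mean zero, and $\pi_i(L_i+\gamma)>\gamma+2\tau$. Put $\Omega(z)=\sum_i\omega_i(z_i)$.

*(ii) The Gaussian term.* Let $\beta_1,\beta_2,\dots$ enumerate the products of $e^{-\|x\|^2}$ with the monomials. With independent standard normal variables $\xi_j$, set

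$$b=\tau^2\sum_{j\ge1}2^{-j}\xi_j\,\frac{\beta_j}{\|\beta_j\|_{C^{j+1}}}.$$

Almost surely $b\in C^\infty$. Since $\mathbb E\|b\|_{C^2}\le\tau^2$, we have $\|b\|_{C^2}\le\tau$ with probability at least $1-\tau$.

By Hermite interpolation, the values, gradients and Hessians of $b$ at distinct points $X=(x_1,\dots,x_N)$ form a nondegenerate Gaussian vector. Let $p_X$ be its density.

*(iii) An auxiliary experiment.* Let $\theta_1,\dots,\theta_N$ be independent and uniform on $\mathbb R^n/\mathbb Z^n$. For $r\ge0$, let $\mathcal E_r$ be the experiment in which the query $x_t$ receives the answer

$$\big(b,\nabla b,\nabla^2b\big)(x_t)+\big(r^2\Omega,\ r\nabla\Omega,\ \nabla^2\Omega\big)(\theta_t).$$

Condition on the seed and on all the $\theta_t$. Let $v_r$ be the vector formed by the second summands, and let $X(A)$ be the queries generated by a list of answers $A$. Multiplying the successive conditional Gaussian densities shows that the list of answers has density

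$$A\longmapsto p_{X(A)}(A-v_r).$$

As $r\to0$, these densities converge pointwise to the density for $r=0$. By Scheffé's lemma and dominated convergence, the law of the queries in $\mathcal E_r$ converges in total variation to their law in $\mathcal E_0$.

The queries are distinct. Hence there is $s>0$ such that, for all small $r$, their mutual distances in $\mathcal E_r$ exceed $s\sqrt n$ with probability at least $1-\tau$.

*(iv) The hard function.* Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^n$, equal to $1$ on an open set $O$ of volume at least $1-\tau/N$. Let $\zeta$ and $\vartheta_z$, $z\in\mathbb Z^n$, be independent and uniform on $[0,1]^n$. Define

$$F(x)=b(x)+r^2\sum_{z\in\mathbb Z^n}\chi(x/s+\zeta-z)\,\Omega(x/r+\vartheta_z).$$

At each point at most one summand is nonzero, and $\nabla^2F=\nabla^2b+\chi\nabla^2\Omega+O(r)$ uniformly. For small $r$, on the event $\|b\|_{C^2}\le\tau$, we therefore have

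$$-(\gamma+4\tau)I\preceq\nabla^2F\preceq M,\qquad\operatorname{osc}F\le4\tau .$$

Call the query $x_t$ *regular* if $x_t/s+\zeta\in z+O$ for a cell $z$ that contains no earlier query. At a regular query, the phase $x_t/r+\vartheta_z$ is uniform modulo $1$ and independent of everything seen so far. Hence the run on $F$ can be coupled with $\mathcal E_r$, using the same $b$, so that they agree up to the first irregular query.

In $\mathcal E_r$ the queries are independent of $\zeta$. So an irregular query occurs with probability at most $\tau+N(\tau/N)=2\tau$.

If $x_t$ is regular and $\|b\|_{C^2}\le\tau$, then $\nabla^2F(x_t)\succeq-\gamma I$ forces $\theta_t\in S_1\times\dots\times S_n$. Conditionally on $\|b\|_{C^2}\le\tau$, the probability of success is thus at most

$$\frac{N\prod_i\pi_i+2\tau}{1-\tau}.$$

Some realization of $F$ has a success probability no larger than this. As $\tau\to0$, the bound tends to $N/\det(I+M/\gamma)$. ◁

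Take $M=LI$, $\gamma<L$ and $\delta\le L-\gamma$. The function in Proposition 5.1 then has an $L$-Lipschitz gradient. Letting $\delta\to0$ gives the lower bound $\frac12(1+L/\gamma)^n$ stated in the introduction, for every $\varepsilon$.

Randomization cannot be dispensed with.

**Proposition 5.2** *Let $0<\gamma<L$ and $\Delta>0$. For every deterministic algorithm using the second order oracle and every $N$, there is $F\in C^\infty$ with $\|\nabla^2F\|\le L$ and $\operatorname{osc}F\le\Delta$ such that none of the first $N$ queries satisfies (2).*

**Proof.** Fix $\gamma_1\in(\gamma,L)$ and answer every query with $(0,0,-\gamma_1I)$. This determines the queries $x_1,\dots,x_N$.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Set

$$F(x)=-\frac{\gamma_1}2\sum_t\|x-x_t\|^2\,\chi\big(\tau\log(\|x-x_t\|/s)\big).$$

For small $s$ the summands have disjoint supports, $\operatorname{osc}F\le\Delta$, and $F$ reproduces the answers. Its Hessian has the form $-\gamma_1\chi I+O(\tau)$, so it has norm at most $L$ for small $\tau$. ◁

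## 6 Functions with a Lipschitz Hessian

Proposition 5.1 gives no bound on the scale of the oscillations. We now prove a quantitative lower bound, valid for any local oracle. In this section $C$ denotes absolute constants that may change from line to line.

The function is built from periodic averages $E_v$, one for each node $v$ of a tree. The value of $E_v$ is typically close to $2/3$. The dependence of the function on the next node is revealed only where $E_v$ is much smaller than that.

Let $K\ge6$, and let $k$ and $J\ge3$ be positive integers. Put

$$\Lambda_0=\frac{1+\sqrt5}2,\qquad\Lambda=\Lambda_0(1+6/K),\qquad w_j=\Lambda^j .$$

Since $\Lambda_0^{-1}+\Lambda_0^{-2}=1$,

$$w_{j-1}+w_{j-2}\le(1-3/K)\,w_j.\tag{9}$$

We split $x\in\mathbb R^{Jk}$ into blocks $x^1,\dots,x^J\in\mathbb R^k$.

The root of the tree has level $J$. A node $v$ of level $j\ge3$ has a first child $v_1$ of level $j-1$ and a second child $v_2$ of level $j-2$. Nodes of level $1$ or $2$ are leaves. By the Fibonacci recursion, the number $T$ of nodes satisfies

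$$\Lambda_0^{J-2}\le T\le2\Lambda_0^J .$$

For a node $v$ of level $j$ we write $w_v=w_j$.

Let $\omega$ be the convolution of the $1$-periodic extension of $4t(1-t)$, $t\in[0,1]$, with a fixed smooth probability density supported in $[-0.01,0.01]$. Then $0\le\omega\le1$, the mean of $\omega$ is $2/3$, and

$$\omega(t)>0.1\quad\Longrightarrow\quad\omega''(t)=-8.\tag{10}$$

Indeed, $\omega\le0.08$ within distance $0.01$ of the integers.

Each node $v$, of level $j$, carries a phase $\theta_v\in[0,1]^k$ and the function

$$E_v(x)=\frac1k\sum_{i=1}^k\omega\Big(\sqrt{k/w_j}\;x_i^j+\theta_{v,i}\Big).$$

Fix smooth nondecreasing functions $\chi,\beta:[0,1]\to[0,1]$ such that:

- $\chi=0$ on $[0,0.1]$ and $\chi=1$ on $[0.2,1]$;
- $\beta(t)=t$ on $[0,0.2]$, and $\beta$ is constant on $[0.4,1]$.

We define functions $U_v$ recursively. Given $U_v$ and a function $V$ with an assigned bound $0\le V\le\bar V$, define the *bracket*

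$$[v,V]=\chi(E_v)(U_v+\bar V)+(1-\chi(E_v))\,V+w_v\,\beta(E_v),\tag{11}$$

and assign to it the bound $\bar V+(K+1)w_v$. The function $w_vE_v$ has assigned bound $w_v$, and the zero function has assigned bound $0$. Set

$$U_v=w_vE_v\ \text{ for a leaf},\qquad U_v=\big[v_1,[v_2,w_vE_v]\big]\ \text{ otherwise},\qquad\Phi=[\text{root},0].$$

By (9) and induction, $0\le U_v\le Kw_v$, so the assigned bounds are valid. They do not depend on the phases.

We record two facts that follow from the definitions. Let $v$ have level $j$.

(a) We have $U_v=A_vw_vE_v+Z_v$, where $A_v$ and $Z_v$ depend only on blocks below $j$. For a leaf $A_v=1$, and otherwise $A_v=(1-\chi(E_{v_1}))(1-\chi(E_{v_2}))$.

(b) In each bracket $[v,V]$ of the construction, $V$ depends neither on block $j$ nor on blocks above $j+2$. Moreover $0\le U_v+\bar V-V\le CKw_j$.

The first proposition bounds the derivatives independently of the size of the tree.

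**Proposition 6.1** *There is an absolute constant $C_0\ge1$ such that, for all phases,*

$$0\le\Phi\le C_0Kw_J,\qquad\|\nabla^2\Phi\|\le C_0K,\qquad\|\nabla^3\Phi\|\le C_0K\sqrt k .$$

**Proof.** The first bound has already been shown.

For a list of blocks $I=(i_1\le\dots\le i_q)$ with $1\le q\le3$, let $D_I$ denote the corresponding mixed derivative. Put $\kappa_1=\kappa_2=1$ and $\kappa_3=\sqrt k$. For $v$ of level $j$, the $q$-th derivatives of $E_v$, $\chi(E_v)$ and $\beta(E_v)$ have norm at most $C\kappa_qw_j^{-q/2}$.

We claim that there are absolute constants $c_q$ such that every function $G$ of the form $w_vE_v$, and every bracket $G$ of the construction, satisfies

$$\|D_IG\|\le c_qK\kappa_q\,w_{i_1}\,(w_{i_1}\cdots w_{i_q})^{-1/2}.\tag{12}$$

This is clear for $w_vE_v$. We use induction on $q$ and, for fixed $q$, on the construction. Let $G=[v,V]$ with $v$ of level $j$.

If $j\notin I$, then $D_IG$ is a convex combination of $D_IU_v$ and $D_IV$. So (12) is inherited with the same constant.

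If $j\in I$, write

$$G=V+\chi(E_v)S+w_j\beta(E_v),\qquad S=U_v+\bar V-V.$$

By (b), $D_IV=0$. The last summand satisfies (12) with an absolute constant. The Leibniz rule applied to $\chi(E_v)S$ gives terms of three kinds.

- No derivative falls on $\chi(E_v)$. By (a) and (b), the term is $\chi(E_v)D_I(A_vw_jE_v)$. It involves only blocks $j-2$, $j-1$ and $j$, whose weights are comparable. So it satisfies (12) with an absolute constant.
- All derivatives fall on $\chi(E_v)$. Then $i_1=j$, and we use $|S|\le CKw_j$.
- The term is a derivative of $\chi(E_v)$ times $D_{I'}S$, where $I'$ is a nonempty proper sublist of $I$. We apply (12) of lower order to $U_v$ and $V$. Either $\min I'=i_1$, or $i_1=j$ and the term vanishes unless $\min I'\le j+2$. For a nonzero term we thus have $w_{\min I'}\le Cw_{i_1}$.

In the case $j\in I$, the constant therefore depends only on $c_1,\dots,c_{q-1}$. This proves (12).

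For $q=2$, the block $(i,i')$ of $\nabla^2\Phi$ has norm at most $CK\Lambda_0^{-|i-i'|/2}$. Summing along a row gives the second bound. For $q=3$, the right side of (12) is at most $CK\sqrt k\,\Lambda_0^{-i_3/2}$, which is summable over all triples. ◁

Next we show that there is negative curvature wherever the average at the root is not small.

**Proposition 6.2** *There is an absolute constant $C_1$ such that, if $k\ge C_1K$ and $E_{\rm root}(x)>0.1$, then $\nabla^2\Phi(x)$ has a diagonal entry at most $-4$.*

**Proof.** We prove the following statement by induction on $j$. If $G=[v,V]$ is a bracket of the construction, $v$ has level $j$ and $E_v(x)>0.1$, then $\nabla^2G(x)$ has a diagonal entry at most $-4$ in one of the blocks $1,\dots,j$.

Suppose first that $E_v(x)\le0.2$ or $A_v(x)=1$. Freeze all blocks other than $j$. By (a) and (b), $G=\Psi(E_v)$ for a scalar function $\Psi$. At $t=E_v(x)$ we have $|\Psi''(t)|\le CKw_j$ and

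$$\Psi'(t)=\chi'(t)(U_v+\bar V-V)+\chi(t)A_vw_j+\beta'(t)w_j\ \ge\ w_j .$$

The last inequality holds because $\beta'(t)=1$ if $t\le0.2$, while $\chi(t)A_v=1$ otherwise.

Some summand of $E_v(x)$ has $\omega>0.1$. By (10), the second derivative of $G$ in the corresponding coordinate is

$$\Psi'\,\frac{\omega''}{w_j}+\Psi''\,\frac{(\omega')^2}{kw_j}\le-8+\frac{CK}k\le-4 .$$

Suppose now that $E_v(x)>0.2$ and $A_v(x)<1$. Then $v$ is not a leaf and $\chi(E_v(x))=1$. So at $x$ the functions $G$ and $U_v$ have the same derivatives with respect to the blocks below $j$.

If $E_{v_1}(x)>0.1$, we apply the induction hypothesis to the bracket $U_v$. Otherwise $\chi(E_{v_1}(x))=0$, and $A_v(x)<1$ implies $E_{v_2}(x)>0.1$. In that case $U_v$ and $[v_2,w_vE_v]$ have the same derivatives at $x$ with respect to blocks $1,\dots,j-2$, and we apply the induction hypothesis to the latter. ◁

The third proposition shows that the phases can be discovered only one at a time.

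**Proposition 6.3** *Let the phases be independent and uniform. For every randomized algorithm with a local oracle for $\Phi$, with probability at least $1-T^2e^{-k/18}$, each of the first $T$ queries satisfies $E_{\rm root}>1/2$.*

**Proof.** Number the nodes $1,\dots,T$ recursively: first the subtree of $v_1$, then the subtree of $v_2$, then $v$. The root has number $T$.

In the expression defining $\Phi$, the function $E_v$ occurs through $\chi(E_v)$, through $\beta(E_v)$, and once through the term $w_vE_v$. For $v>1$, this last occurrence is multiplied by $1-\chi(E_{v-1})$. To see this, distinguish two cases.

- If $v$ is not a leaf, its predecessor is its second child, and the claim follows from (a).
- If $v$ is a leaf, it is the first node in the subtree of $u_2$ for some node $u$, and its predecessor is $u_1$. The function $U_{u_2}$ enters $U_u$ with the factor $1-\chi(E_{u_1})$.

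Let $\Phi_t$ be obtained from $\Phi$ by replacing $E_v$ with the constant $1$ for all $v>t$. The preceding observation gives

$$E_v(x)>1/2\ \text{ for all }v\ge t\quad\Longrightarrow\quad\Phi=\Phi_t\ \text{ near }x.\tag{13}$$

Run the algorithm by answering its $t$-th query $x_t$ according to $\Phi_t$. Then $x_t$ depends only on the seed and on the phases of the nodes before $t$.

For $v\ge t$, conditionally on $x_t$, the value $E_v(x_t)$ is an average of $k$ independent variables in $[0,1]$ with mean $2/3$. By Hoeffding's inequality, it is at most $1/2$ with probability at most $e^{-k/18}$. Outside the union of these events, (13) shows by induction that this run coincides with the run on $\Phi$, and all its queries satisfy $E_{\rm root}>1/2$. ◁

The main result of this section follows by scaling.

**Proposition 6.4** *There are absolute constants $c,C>0$ with the following property. Let $L,\rho,\Delta,\gamma>0$ and $Q=\rho^2\Delta/\gamma^3$ satisfy*

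$$\gamma\le cL,\qquad Q\ge C,\qquad n\ge C\log^2Q .$$

*For every randomized algorithm with a local oracle, there is $F\in C^\infty(\mathbb R^n)$ with*

$$\operatorname{osc}F\le\Delta,\qquad\|\nabla^2F\|\le L,\qquad\|\nabla^3F\|\le\rho,$$

*such that, with probability at least $1-4/Q$, the Hessian has an eigenvalue at most $-4\gamma$ at each of the first*

$$c\,\frac{Q^{1-C\gamma/L}}{\log^4Q}$$

*queries.*

**Proof.** Set

$$K=\min\Big\{\frac L{C_0\gamma},\ \log Q\Big\},\qquad k=\big\lceil\max\{C_1,54\}\log Q\big\rceil,$$

and let $J$ be the largest integer with

$$\Lambda^J\le\frac Q{C_0^3K^3k}.$$

The hypotheses ensure that $K\ge6$ and $3\le J\le3\log Q$. In particular $Jk\le n$. Define

$$F(x)=\gamma s^2\,\Phi(x/s),\qquad s=C_0K\gamma\sqrt k/\rho,$$

with no dependence on the remaining $n-Jk$ coordinates.

Proposition 6.1 gives $\|\nabla^2F\|\le L$, $\|\nabla^3F\|\le\rho$ and

$$\operatorname{osc}F\le C_0^3K^3k\,\Lambda^J\gamma^3/\rho^2\le\Delta .$$

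Since $T\le2Q$, we have $T^2e^{-k/18}\le4/Q$. By Propositions 6.2 and 6.3, some choice of the phases gives the required conclusion for the first $T$ queries.

Finally, by the maximality of $J$, for absolute constants $c',c''>0$,

$$T\ge\Lambda_0^{J-2}\ge c'\Lambda^Je^{-6J/K}\ge c''\,\frac Q{\log^4Q}\,\exp\Big(-\frac{18\log Q}K\Big).$$

The bound follows from $(\log Q)/K\le1+C_0(\gamma/L)\log Q$. ◁

If $L/\gamma\ge\log Q$, the lower bound has order $Q/\log^4Q$. The term $Q$ in the complexity of negative curvature methods is then optimal up to logarithms, in polylogarithmic dimension.

If $\gamma/L$ is a sufficiently small constant, we may take $\log Q$ proportional to $\sqrt n$ and obtain the lower bound $e^{\Omega(\sqrt n)}$. Hence no algorithm can find $(\varepsilon,\gamma)$-points with a number of queries polynomial in $n$ and $\log\rho$, even when all the other parameters are fixed.

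## 7 The constrained problem

Let $\mathcal F$ be the feasible set of Problem (3). Since Proposition 4.1 needs no regularity of the Hessian, it applies to merit functions of degenerate problems.

**Assumption 2** *There is a proper lower semicontinuous function $\varphi$, bounded below, such that:*

*(a) $\varphi+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$, and $\varphi=f$ on $\mathcal F$;*

*(b) every point at which $\varphi$ has a subgradient of norm at most $\varepsilon$ belongs to $\mathcal F$.*

If $\mathcal F$ is nonempty, closed and convex, and $f$ is weakly convex and bounded below on $\mathcal F$, we can take for $\varphi$ the sum of $f$ and the indicator function of $\mathcal F$.

For nonconvex constraints, the natural choice is $\varphi=f+\pi\max\{0,g_1,\dots,g_m\}$, provided that it is bounded below. Point (a) holds if $\nabla^2f+\sum_i\lambda_i\nabla^2g_i\succeq-\mu I$ whenever $\lambda\ge0$ and $\|\lambda\|_1\le\pi$. Point (b) excludes infeasible near-stationary points. Neither point requires linear independence of the active gradients or strict complementarity.

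Fix $L>\max\{\mu,\gamma\}$ and consider the Moreau envelope

$$e(x)=\min_z\Big\{\varphi(z)+\frac L2\|z-x\|^2\Big\}.$$

The subproblem is strongly convex. Let $u(x)$ be its solution. It is known that $\nabla e(x)=L(x-u(x))$ is Lipschitz and is a subgradient of $\varphi$ at $u(x)$; see [8]. The Hessian of $e$ is obtained by differentiating $u$.

Since $e$ is a minimum of quadratic functions with Hessian $LI$, it satisfies Assumption 1 with $M=LI$ and $\Delta=\varphi(x^0)-\inf\varphi$, whenever $\varphi(x^0)$ is finite. Put

$$\hat\gamma=\frac{L\gamma}{L-\gamma},\qquad\text{so that}\qquad1+L/\hat\gamma=L/\gamma .$$

**Proposition 7.1** *Let Assumption 2 hold. Algorithm SORT, applied to $e$ with tolerances $(\varepsilon,\hat\gamma)$, stops after an expected number of iterations at most*

$$17\big(1+8(n+1)^2\hat\gamma\Delta/\varepsilon^2\big)(L/\gamma)^n .$$

*If $y$ is its output, then $u=u(y)$ is feasible, $p=\nabla e(y)$ satisfies $\|p\|\le\varepsilon$, and*

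$$\varphi(u+d)\ge\varphi(u)+\langle p,d\rangle-\frac\gamma2\|d\|^2+o(\|d\|^2).\tag{14}$$

*In particular, $u$ is a strict local minimizer of*

$$\min_z\ f(z)-\langle p,z\rangle+\gamma\|z-u\|^2\quad\text{subject to}\quad g(z)\le0 .$$

**Proof.** The iteration bound is Proposition 4.1. Feasibility follows from Assumption 2(b).

For any $t$, the definition of $e$ gives

$$\varphi(u+d)\ge e(y+td)-\frac L2\|u+d-y-td\|^2 .$$

Expand $e$ to second order at $y$. Using $\nabla^2e(y)\succeq-\hat\gamma I$, $p=L(y-u)$ and $e(y)=\varphi(u)+\frac L2\|u-y\|^2$, we obtain

$$\varphi(u+d)\ge\varphi(u)+\langle p,d\rangle-\tfrac12\big(\hat\gamma t^2+L(1-t)^2\big)\|d\|^2+o(\|d\|^2).$$

The choice $t=1-\gamma/L$ gives (14). The last statement follows because $\varphi=f$ on $\mathcal F$. ◁

Inequality (14) holds for all feasible displacements, including those that leave a weakly active constraint. The next proposition shows that the exponential factor is again necessary.

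**Proposition 7.2** *Let $0<\gamma<\mu<L$ and $\Delta,\delta>0$. Consider a randomized algorithm that makes $N$ queries to the second order oracle of $e$ and returns $u(x)$ for one of its queries $x$. There is a smooth unconstrained instance satisfying Assumption 2, with $\operatorname{osc}\varphi\le\Delta$, on which the output satisfies (14) for some $p$ with probability at most $N(\gamma/L)^n+\delta$.*

**Proof.** For small $\tau>0$, take $F$ from Proposition 5.1 with curvature tolerance $\hat\gamma$, matrix $M=(L-\tau)I$, and $\tau$ in place of $\delta$. Define

$$\varphi(u)=\max_x\Big\{F(x)-\frac L2\|x-u\|^2\Big\}.$$

Then $\inf F\le\varphi\le\sup F$. Since $\frac L2\|\cdot\|^2-F$ is smooth and strongly convex, conjugate duality shows that $\varphi$ is smooth and $e=F$. Moreover

$$u(x)=x-\nabla F(x)/L,\qquad\nabla\varphi(u(x))=\nabla F(x).$$

Differentiating the last identity shows that the eigenvalues of $\nabla^2\varphi(u(x))$ are the images of those of $\nabla^2F(x)$ under $t\mapsto Lt/(L-t)$. This map is increasing and sends $-\hat\gamma$ to $-\gamma$.

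Hence $\nabla^2\varphi\succeq-\mu I$ for small $\tau$, and (14) at $u(x)$ implies $\nabla^2F(x)\succeq-\hat\gamma I$. The probability of this event is at most $N(1+(L-\tau)/\hat\gamma)^{-n}+\tau$, which tends to $N(\gamma/L)^n$ as $\tau\to0$. ◁

## 8 Conclusions

Approximate second order points of any function with an $L$-Lipschitz gradient can be computed with a number of evaluations that does not depend on the regularity of the Hessian. The cost is exponential in the dimension, and the exponential factor is exactly $(1+L/\gamma)^n$. Algorithm SORT thus attains the best possible exponential rate, but it is not a practical method for large problems. An efficient method needs more information, such as a modulus of continuity or the explicit structure of the merit function used in [9]. Otherwise it must settle for a weaker condition, as in [11, 17].

Two gaps remain. First, the bounds of Sections 4 and 5 differ by a factor of order $1+n^2\gamma\Delta/\varepsilon^2$. Second, fix $\gamma\Delta/\varepsilon^2$ and a sufficiently large ratio $L/\gamma$. Proposition 4.1 improves on the classical term $Q$ when $n$ is a small multiple of $\log Q$, while Proposition 6.4 shows that $Q$ is nearly optimal when $n$ is a large multiple of $\log^2Q$. We have not determined the complexity between these two dimensions.
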